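# A Short Convergence Proof for an Interior Point Continuous Trajectory in Convex Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qian, Liao and Sun introduced four interior point trajectories for convex semidefinite programming. Their main theorem says that the fourth one converges, from any strictly feasible point, to an optimal solution of maximal rank, provided that an optimal solution exists, the constraints are linearly independent and the objective is smooth. We give a short proof. The differential equation is integrated exactly, and the resulting single inequality yields global existence, optimality, maximal rank and convergence. The proof needs two derivatives of the objective instead of three, and it identifies the limit. Under the same assumptions we also reprove the convergence of the third trajectory when all optimal solutions have rank at most one, and of the first two when the objective is linear.

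**Key words:** *continuous trajectory, convex semidefinite programming, first integral, Bregman distance, maximal rank*

**Mathematics Subject Classification:** *90C22, 90C25, 90C51*

## 1 Introduction

Write $\mathcal S^n$ for the real symmetric matrices of order $n$, with inner product $A\bullet B=\operatorname{tr}(AB)$ and Frobenius norm $\|\cdot\|$. The positive semidefinite and positive definite cones are $\mathcal S^n_+$ and $\mathcal S^n_{++}$. For convex $f$, the problem of interest is

$$
\min\ f(X)\quad\text{s.t.}\quad A_k\bullet X=b_k,\ k=1,\dots,m,\qquad X\succeq0. \tag{P}
$$

Its feasible set is $\mathcal P^+$ and its optimal value is $f^*$. We put $\mathcal P^{++}=\mathcal P^+\cap\mathcal S^n_{++}$ and $\mathcal N=\{N\in\mathcal S^n\mid A_k\bullet N=0,\ k=1,\dots,m\}$.

The limiting behavior of interior paths for (P) has been studied in several ways. For the logarithmic barrier, Halická, de Klerk and Roos [7] proved convergence of the central path in the linear case by algebraic geometry, and Graña Drummond and Peterzil [6] treated analytic data. For barriers that remain finite on the boundary there is a classical selection principle: under suitable hypotheses the path tends to the minimizer of the barrier over the optimal set. See Attouch [2] and Iusem, Svaiter and da Cruz Neto [9]. Central paths with general barriers in semidefinite programming were studied by da Cruz Neto et al. [4] and by López and Ramírez [10]. Alvarez, Bolte and Brahic [1] wrote Hessian gradient flows as equations for the gradient of the barrier, which can be integrated when the objective is linear.

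Following related work on linearly constrained convex programming [13], Qian, Liao and Sun [12] defined four trajectories for (P) by ordinary differential equations (ODEs). These are written with the following notation.

- The isometry $\operatorname{svec}:\mathcal S^n\to\mathbb R^{n(n+1)/2}$ lists the lower triangular entries, with the off-diagonal ones multiplied by $\sqrt2$.
- For $E,F,H\in\mathcal S^n$, $(E\otimes_sF)\operatorname{svec}(H)=\frac12\operatorname{svec}(EHF+FHE)$.
- The rows of $\mathcal A$ are $\operatorname{svec}(A_k)^T$. The gradient of $f$ is $\nabla f(X)\in\mathcal S^n$, and $\nabla^2f(X)$ is its Hessian in svec coordinates.

For $X\succ0$, $\gamma\in\{1,\frac12\}$ and $\sigma\in\{0,1\}$, let

$$
B=X\otimes_sX^\gamma,\qquad M=B-B\mathcal A^T(\mathcal AB\mathcal A^T)^{-1}\mathcal AB,
$$

and consider

$$
\operatorname{svec}(\dot X)=-\big(I+\sigma tM\nabla^2f(X)\big)^{-1}M\operatorname{svec}(\nabla f(X)),\qquad X(t_0)=X^0\in\mathcal P^{++},\quad t_0>0. \tag{1.1}
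$$

The choices $(\gamma,\sigma)=(1,0),(1,1),(\frac12,0),(\frac12,1)$ give the *first, second, third* and *fourth systems*, which are (1.2)–(1.5) of [12].

The main result of [12], Theorem 4.2 there, concerns the fourth system. If an optimal solution exists, $\mathcal A$ has full row rank and $f\in C^3$, then the trajectory converges to an optimal solution of maximal rank. Neither strict complementarity nor a bounded optimal set is required. The proof in [12] differentiates several potential functions, follows blocks of eigenvector matrices along subsequences, and then compares two potentials to show that one of them tends to zero.

We avoid these steps by observing that the fourth system can be integrated even when $f$ is nonlinear. This gives inequality (2.5) below, whose left side has three terms. One controls the size and rank of the cluster points, one gives their optimality, and one forces them to coincide. Apart from calculus and linear algebra, the proof of the main theorem uses only the existence and continuation theorems for ODEs.

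Several ingredients come from earlier work. The integration adapts the one in [1, 9] for linear objectives. Inequality (2.5) has the form of the Bregman proximal inequality of Chen and Teboulle [3], and the description of the limit is an instance of the selection principle above. Our functions $D$ and $\phi$ are normalized versions of potentials in [12]. The contribution is to reduce the whole theorem, including global existence and the rank statement, to that inequality and the elementary Lemma 2.3.

Section 2 derives the inequality. Section 3 deduces the optimality and rank of the cluster points. Section 4 completes the proof of the main theorem (Theorem 4.1) and then treats the other two convergence theorems of [12]. Section 5 contains some remarks.

## 2 Basic Properties of the Trajectories

Three assumptions are in force from now on. They follow from those of [12].

**Assumption 1.** *Problem (P) has an optimal solution.*

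**Assumption 2.** *The rows of $\mathcal A$ are linearly independent.*

**Assumption 3.** *The function $f$ is convex and continuous on $\mathcal S^n_+$, and of class $C^2$ on $\mathcal S^n_{++}$.*

Recall that the matrix square root is continuous on $\mathcal S^n_+$ and smooth on $\mathcal S^n_{++}$. We often abbreviate $X(t)$ to $X$.

**Lemma 2.1.** *Each system (1.1) has a solution in $\mathcal S^n_{++}$ on a maximal interval $[t_0,\omega)$. A maximal solution with $\omega<\infty$ is not contained in any compact subset of $\mathcal S^n_{++}$.*

*Proof.* The symmetric matrix $B$ is positive definite, since $\operatorname{svec}(H)^TB\operatorname{svec}(H)=\|X^{1/2}HX^{\gamma/2}\|^2$. So $M$ is well defined, and $M=B^{1/2}\Pi B^{1/2}\succeq0$, where $\Pi$ is the orthogonal projector onto $\ker(\mathcal AB^{1/2})$. The matrix $M\nabla^2f$ has the same eigenvalues as $M^{1/2}\nabla^2f\,M^{1/2}\succeq0$, so the inverse in (1.1) exists.

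The right side of (1.1) is therefore continuous on $(0,\infty)\times\mathcal S^n_{++}$. The two assertions are now Peano's existence theorem and the continuation theorem for continuous vector fields [8, Chapter II, Theorems 2.1 and 3.1]. □

**Lemma 2.2.** *Every solution of (1.1) stays in $\mathcal P^{++}$ and satisfies*

$$
\frac{d}{dt}\big(\gamma^{-1}X^{-\gamma}\big)\bullet N=\Big(\nabla f(X)+\sigma t\frac{d}{dt}\nabla f(X)\Big)\bullet N\qquad\text{for all }N\in\mathcal N. \tag{2.1}
$$

*Proof.* Write (2.1) as $U\bullet N=G\bullet N$. Clearing the inverse in (1.1) gives $\operatorname{svec}(\dot X)=-M\operatorname{svec}(G)$. As $\mathcal AM=0$, the solution remains feasible.

If $\gamma=1$, then $XUX=-\dot X$. If $\gamma=\frac12$, put $S=X^{1/2}$. Then $U=-2S^{-1}\dot SS^{-1}$, and

$$
\tfrac12(XUS+SUX)=-(S\dot S+\dot SS)=-\dot X.
$$

In both cases $B\operatorname{svec}(U)=-\operatorname{svec}(\dot X)$. Hence $\operatorname{svec}(U)=B^{-1}M\operatorname{svec}(G)$. This differs from $\operatorname{svec}(G)$ by a vector in the range of $\mathcal A^T$, which is orthogonal to $\operatorname{svec}(N)$. □

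For $X\succ0$ and $Y\succeq0$ define

$$
D(Y,X)=\operatorname{tr}X^{1/2}+X^{-1/2}\bullet Y-2\operatorname{tr}Y^{1/2}=\big\|X^{-1/4}(Y^{1/2}-X^{1/2})\big\|^2, \tag{2.2}
$$

$$
\phi(Y)=2D(Y,X^0)+t_0\big[f(Y)-f(X^0)-\nabla f(X^0)\bullet(Y-X^0)\big]. \tag{2.3}
$$

The second equality in (2.2) follows by expanding the square. The function $\phi$ is continuous and nonnegative on $\mathcal S^n_+$, and $\phi(X^0)=0$.

**Lemma 2.3.** *Let $X\succ0$, $Y\succeq0$ and $K\ge D(Y,X)+2\operatorname{tr}Y^{1/2}$. Then*

$$
K^{-1}Y\preceq X^{1/2}\preceq KI,\qquad \|Y^{1/2}-X^{1/2}\|^2\le K\,D(Y,X). \tag{2.4}
$$

*Proof.* The hypothesis says that $\operatorname{tr}X^{1/2}+\operatorname{tr}(X^{-1/4}YX^{-1/4})\le K$. Both matrices are positive semidefinite, so each is $\preceq KI$. This is the first claim. The second follows from $X^{-1/2}\succeq K^{-1}I$ and the last expression in (2.2). □

**Theorem 2.4.** *Every solution of the fourth system satisfies, for all $t\in[t_0,\omega)$ and $Y\in\mathcal P^+$,*

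$$
2D(Y,X(t))+(t-t_0)\big[f(X(t))-f(Y)\big]+\phi(X(t))\le\phi(Y). \tag{2.5}
$$

*Proof.* For $\sigma=1$, the right side of (2.1) is the derivative of $t\nabla f(X)\bullet N$. Thus $(2X^{-1/2}-t\nabla f(X))\bullet N$ is constant in $t$ for each fixed $N\in\mathcal N$. Fix $t$, take $N=Y-X(t)$, and compare the values at $t$ and $t_0$:

$$
2\big(X^{-1/2}-(X^0)^{-1/2}\big)\bullet(Y-X)=\big(t\nabla f(X)-t_0\nabla f(X^0)\big)\bullet(Y-X).
$$

By (2.2), the left side equals $2D(Y,X)+2D(X,X^0)-2D(Y,X^0)$. Using (2.3), we obtain

$$
2D(Y,X)=\phi(Y)-\phi(X)-t_0\big[f(Y)-f(X)\big]+t\,\nabla f(X)\bullet(Y-X).
$$

Finally, $\nabla f(X)\bullet(Y-X)\le f(Y)-f(X)$ by convexity. □

## 3 Optimality and Rank of the Cluster Points

Since $\phi\ge0$, inequality (2.5) implies

$$
2D(Y,X(t))+(t-t_0)\big[f(X(t))-f(Y)\big]\le\phi(Y)\qquad\text{for all }t\in[t_0,\omega),\ Y\in\mathcal P^+. \tag{3.1}
$$

Only this weaker form is needed in the present section.

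**Theorem 3.1.** *Let a maximal solution of (1.1) satisfy (3.1). Then $\omega=\infty$, the solution is bounded, and each cluster point $\bar X$ as $t\to\infty$ is optimal. Moreover, $\ker\bar X\subseteq\ker Y$ for every optimal $Y$, so $\bar X$ has maximal rank among the optimal solutions.*

*Proof.* Taking $Y=X^0$ in (3.1) gives $2D(X^0,X)\le(t-t_0)[f(X^0)-f^*]$. If $\omega$ were finite, Lemma 2.3 would give a constant $K$ with $K^{-1}X^0\preceq X^{1/2}\preceq KI$ on $[t_0,\omega)$. This contradicts Lemma 2.1, so $\omega=\infty$.

Now let $Y$ be optimal. Both terms on the left of (3.1) are nonnegative, so each is at most $\phi(Y)$. The bound on the second term gives $f(X(t))\to f^*$. The bound on the first shows that (2.4) holds for all $t$ with

$$
K=K_Y:=\phi(Y)+2\operatorname{tr}Y^{1/2}. \tag{3.2}
$$

Hence $X(t)$ is bounded, and every cluster point $\bar X$ is optimal and satisfies $Y\preceq K_Y\bar X^{1/2}$. The last relation gives $\ker\bar X\subseteq\ker Y$. □

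## 4 Convergence of the Trajectories

We can now prove the main theorem. It contains Theorem 4.2 of [12], together with the existence and uniqueness of the trajectory.

**Theorem 4.1.** *Under Assumptions 1–3, for every $X^0\in\mathcal P^{++}$ and $t_0>0$, the fourth system has a unique maximal solution. It is defined on $[t_0,\infty)$, stays in $\mathcal P^{++}$, and converges to an optimal solution of (P) of maximal rank. The limit is the unique minimizer of $\phi$ over the optimal set.*

*Proof.* By Theorems 2.4 and 3.1, every maximal solution is global and bounded, and its cluster points are optimal and of maximal rank. Let $\bar X$ be a cluster point and let $Y$ be optimal. By (2.4), with the constant (3.2), and by (2.5),

$$
2\|Y^{1/2}-X(t)^{1/2}\|^2\le 2K_YD(Y,X(t))\le K_Y\big[\phi(Y)-\phi(X(t))\big].
$$

Passing to the limit along a sequence on which $X(t)\to\bar X$ gives

$$
2\|Y^{1/2}-\bar X^{1/2}\|^2\le K_Y\big[\phi(Y)-\phi(\bar X)\big].
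$$

So $\phi(Y)>\phi(\bar X)$ for every optimal $Y\ne\bar X$. At most one optimal point has this property. The bounded trajectory therefore has a single cluster point, and converges to it.

For uniqueness, let $X_1$ and $X_2$ be two solutions. Apply (2.5) to $X_1$ with $Y=X_2(t)$ and to $X_2$ with $Y=X_1(t)$. The sum is $D(X_2,X_1)+D(X_1,X_2)\le0$, so $X_1=X_2$ by (2.2). □

The remaining two results are independent of Theorem 4.1. The first contains Theorem 4.1 of [12]. It uses the same monotone potential as that paper, but no eigenvectors.

**Theorem 4.2.** *Under Assumptions 1–3, the third system has a unique solution on $[t_0,\infty)$. It is bounded, and its cluster points are optimal solutions of maximal rank. If all optimal solutions have rank at most one, then it converges.*

*Proof.* The vector field is $C^1$, so the solution is unique. Since $M\succeq0$, the function $f(X(t))$ is nonincreasing. With $S=X^{1/2}$ we have $\frac{d}{dt}(X^{-1/2})\bullet X=-\operatorname{tr}\dot S$. Hence (2.1) gives, for $Y\in\mathcal P^+$,

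$$
2\frac{d}{dt}D(Y,X)=\frac{d}{dt}(2X^{-1/2})\bullet(Y-X)=\nabla f(X)\bullet(Y-X)\le f(Y)-f(X). \tag{4.1}
$$

Integrating, and using the monotonicity of $f(X(t))$ and $2D(Y,X^0)\le\phi(Y)$, we get (3.1). So Theorem 3.1 applies.

Under the rank assumption, suppose there are two distinct cluster points. They have the same kernel by Theorem 3.1, so they are $\bar X\ne0$ and $\lambda\bar X$ with $0<\lambda\ne1$. By (4.1), the nonnegative functions $D(\bar X,X(t))$ and $D(\lambda\bar X,X(t))$ are nonincreasing, so both converge. Now

$$
\lambda D(\bar X,X)-D(\lambda\bar X,X)=(\lambda-1)\operatorname{tr}X^{1/2}+\text{constant},
$$

so $\operatorname{tr}X(t)^{1/2}$ converges too. This forces $\operatorname{tr}\bar X^{1/2}=\sqrt\lambda\operatorname{tr}\bar X^{1/2}$, a contradiction. □

The last result contains Theorem 4.6 of [12]. Identity (4.2) below appears there in an equivalent form, and the use of real algebraic geometry follows [6, 7]. We need two standard facts [5, Chapters 2 and 3]. Projections of semialgebraic sets are semialgebraic. A semialgebraic function $[t_0,\infty)\to\mathbb R$ is monotone for all large $t$.

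**Theorem 4.3.** *Let $f(X)=C\bullet X$ with $C\in\mathcal S^n$, and let Assumptions 1 and 2 hold. Then the first and second systems have the same unique solution on $[t_0,\infty)$, and it converges to an optimal solution of maximal rank.*

*Proof.* As $\nabla^2f=0$, the two systems coincide and have a smooth vector field. By (2.1), $(X^{-1}-tC)\bullet N$ is constant for each $N\in\mathcal N$. Taking $N=Y-X(t)$ with $Y\in\mathcal P^+$ gives

$$
X^{-1}\bullet Y+(X^0)^{-1}\bullet X+(t-t_0)\,C\bullet(X-Y)=n+(X^0)^{-1}\bullet Y. \tag{4.2}
$$

For optimal $Y$, all three terms on the left are nonnegative. Denoting the right side by $K$, we obtain

$$
K^{-1}Y\preceq X\preceq KX^0,\qquad (t-t_0)\big[f(X)-f^*\big]\le K.
$$

For $Y=X^0$, identity (4.2) gives $X^{-1}\bullet X^0\le2n+(t-t_0)[f(X^0)-f^*]$. So on bounded time intervals $X$ stays in a compact subset of $\mathcal S^n_{++}$, and $\omega=\infty$ by Lemma 2.1. The displayed bounds then show that all cluster points are optimal and of maximal rank.

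The graph of $X(\cdot)$ lies in the semialgebraic set

$$
\Gamma=\big\{(t,Z)\ \big|\ t\ge t_0,\ Z\in\mathcal P^{++},\ Z^{-1}-(X^0)^{-1}-(t-t_0)C\in\mathcal N^\perp\big\}.
$$

Conversely, if $(t,Z)\in\Gamma$ and $X=X(t)$, then

$$
0=(X^{-1}-Z^{-1})\bullet(Z-X)=\|X^{-1/2}(Z-X)Z^{-1/2}\|^2,
$$

so $Z=X(t)$. Thus the graph equals $\Gamma$. Each entry of $X(t)$ is a bounded semialgebraic function, so it is eventually monotone and converges. □

## 5 Concluding Remarks

Inequality (2.5) also gives a rate for the fourth system. With $Y$ equal to the limit $\bar X$, it yields $(t-t_0)[f(X(t))-f^*]\le\phi(\bar X)-\phi(X(t))\to0$. Hence $f(X(t))-f^*=o(1/t)$.

The term $\phi(X(t))$ in (2.5) is what makes the convergence proof short. The usual argument for Bregman distances, as in [1], requires $D(Y,X)\to0$ whenever $X\to Y$. Pauwels [11] showed that, among compact domains, this property is confined to polytopes, and it fails here as well. For example, take $v=(\cos\theta,\sin\theta)^T$, $w=(-\sin\theta,\cos\theta)^T$, $X=vv^T+\theta^4ww^T$ and $Y=\operatorname{diag}(1,0)$. As $\theta\to0$, we have $X\to Y$ but $D(Y,X)\to1$. The proof of Theorem 4.1 needs only the continuity of $\phi$.

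We have no such term for the third system, and we do not decide whether its rank assumption can be removed. The results of [12] on the first two systems with a nonlinear objective are not reconsidered here.
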